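# Product Representations of the Bayes-Optimal Ranking Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeable ranking functions can be expanded as sums of pairwise products. A standard reason to want such functions is that the Bayes-optimal ranking function for NDCG is listwise. We ask what the expansion of that particular function is, and how many terms are needed to get its *permutation* right. We treat conditionally independent labels with $K+1$ relevance grades. The optimal scores form a De Finetti mixture, for all gains and list lengths, if and only if the position discount is completely monotone. The standard logarithmic discount has this property. With two grades, one pointwise term gives the optimal permutation. With three or more, lists of length $m$ require $\Theta(m^K)$ piecewise analytic terms, so asking only for the permutation saves at most a constant factor. For the standard discount, regret $\varepsilon$ on all lists of all lengths requires only $\log^{\Theta(1)}(1/\varepsilon)$ terms.

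## 1 Introduction

A ranking function scores a list of documents, and the scores are then sorted. It is *pointwise* if each score depends on one document, and *listwise* otherwise. Pareek and Ravikumar [10] proposed to parameterize listwise functions as sums of terms $\prod_{j\ne i}g_t(x_i,x_j)$. They obtained finite sums from tensor decomposition, and nonnegative mixtures from De Finetti's theorem under an infinite extendibility hypothesis. One of their motivating examples is the Bayes-optimal ranking function for Normalized Discounted Cumulative Gain (NDCG), identified in [11].

That theory does not say whether this example is a De Finetti mixture, or how many terms it needs. The second question is not simply one of tensor rank. Any scores with the right order are acceptable, and they can be far simpler than the optimal scores.

We study both questions when relevance grades are independent given the features, so that documents interact only through the normalization in NDCG. For the standard discount, we show that the optimal score is

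$$f_i^*(\mathbf x)=\int M_{x_i}(w)\prod_{j\ne i}L_{x_j}(w)\,\mu(dw). \tag{1}$$

Here $L_x$ and $M_x$ are nonnegative and linear in the grade distribution $x$. The measure $\mu$ is built from a Lévy process and does not depend on the list length.

Our main result is that, with $K+1\ge3$ grades, the optimal permutation needs $\Theta(m^K)$ terms. The lower bound covers all piecewise analytic factors $g_t$, including decision trees and ReLU networks. With five grades and 1000 documents, it exceeds $3\times10^7$ terms. For arbitrary factors we prove a bound linear in $m$. The cost comes from exactness: a number of terms polylogarithmic in $1/\varepsilon$, and independent of $m$, achieves regret $\varepsilon$.

The closest lower bounds we know are those of Wagstaff et al. [14] and Zweig and Bruna [15] for pooled representations of set functions. They concern the *values* of a function chosen to be hard. Our target is dictated by the evaluation metric, and only the signs of score differences must be reproduced. Formula (1) rests on the Lévy-frailty construction of Mai and Scherer [9]. Appendix A gives further comparisons and credits.

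We first derive the integral representation, then turn to exact finite representations, and finally to approximate ones.

## 2 Problem Setup

The grades $0,\dots,K$ have gains $0=\gamma_0<\gamma_1<\dots<\gamma_K$. We identify a document with its grade distribution $x=(x(0),\dots,x(K))$, a point of the simplex $\Delta$ with vertices $e_0,\dots,e_K$. Given a list $\mathbf x\in\Delta^m$, the grades $R_j\sim x_j$ are independent, and $Y_j=\gamma_{R_j}$.

A *discount* is a sequence $d_1\ge d_2\ge\dots\ge0$ with $d_1>0$. The *standard* discount is $d_r=1/\log_2(1+r)$. The ideal discounted gain is $Z=\max_\pi\sum_rd_rY_{\pi(r)}$. The expected NDCG of a permutation $\pi$ is $\sum_rd_rf^*_{\pi(r)}(\mathbf x)\le1$, where

$$f^*_i(\mathbf x)=\mathbb E[Y_i/Z],\qquad 0/0:=0.$$

Sorting $f^*$ is therefore optimal [11].

**Definition 2.1 ($T$-term ranking function)** *A $T$-term ranking function has the form*

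$$f_i(\mathbf x)=\sum_{t=1}^Tb_t(x_i)\prod_{j\ne i}g_t(x_i,x_j)$$

*with real-valued $b_t,g_t$. It is piecewise analytic if each $g_t$ is real analytic on a dense open subset of $\Delta\times\Delta$.*

This is the form in [10, Section 4]. Allowing the factors $b_t$ only strengthens our lower bounds.

**Definition 2.2 (Regret)** *The regret of $f$ on $\mathbf x$ is the optimal expected NDCG minus that of the worst permutation sorting $f(\mathbf x)$. We call $f$ optimal at length $m$ if its regret is zero on all of $\Delta^m$.*

Swapping two documents shows that if $f_i^*>f_j^*$ but $f_i\le f_j$, then

$$\text{regret}\ \ge\ (f_i^*-f_j^*)\min_{r<m}(d_r-d_{r+1}). \tag{2}$$

Independence does not make the problem pointwise. Take gains $(0,1,3)$, the standard discount, $x_1=e_1$ and $x_2=(e_0+e_2)/2$. Then $f_1^*-f_2^*\approx0.225$ when the third document is $e_0$, and $f_1^*-f_2^*\approx-0.048$ when it is $e_2$.

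## 3 Representation theory

For $w\in[0,1]^K$, put $w_0=1$ and

$$L_x(w)=\sum_{\ell=0}^Kx(\ell)w_\ell,\qquad M_x(w)=\sum_{\ell=1}^K\gamma_\ell\,x(\ell)w_\ell .$$

Write $\Phi(n)=d_1+\dots+d_n$. If $n_\ell$ documents have grade at least $\ell$, then

$$Z=\sum_{\ell=1}^K(\gamma_\ell-\gamma_{\ell-1})\,\Phi(n_\ell). \tag{3}$$

### 3.1 The Infinite Case: A De Finetti Representation

**Definition 3.1 (Completely monotone discount)** *A discount is completely monotone if $d_r=\int_{[0,1]}\xi^{r-1}\rho(d\xi)$ for a finite positive measure $\rho$, with $0^0=1$. It is regular if, in addition, $\rho((0,1))>0$.*

Regular discounts are strictly decreasing. The standard discount is regular, and its $\rho$ has a density, because

$$\frac1{\ln(1+r)}=\int_0^\infty(1+r)^{-a}\,da=\int_0^\infty e^{-(1+r)s}\int_0^\infty\frac{s^{a-1}}{\Gamma(a)}\,da\,ds .$$

**Theorem 3.2 (De Finetti representation of the optimal scores)** *The following are equivalent.*

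1. *The discount is completely monotone.*
2. *For every choice of gains, one positive measure $\mu$ on $[0,1]^K$ satisfies (1) for all lists of all lengths.*
3. *For every choice of gains with $K=2$ and every $m$, we have $f_i^*=\int b(x_i;\theta)\prod_{j\ne i}g(x_i,x_j;\theta)\,\nu(d\theta)$ for some nonnegative $b,g,\nu$, which may depend on $m$.*

**Proof** (1 ⇒ 2) We have

$$\Phi(n)=n\rho(\{1\})+\int_{[0,1)}\frac{1-\xi^n}{1-\xi}\,\rho(d\xi).$$

This is the Lévy–Khintchine formula for a possibly killed subordinator $S$. Its drift is $\rho(\{1\})$, its killing rate is $\rho(\{0\})$, and its Lévy measure is the image of $\rho(d\xi)/(1-\xi)$ on $(0,1)$ under $-\ln$. Thus $\mathbb E[(e^{-S(u)})^n]=e^{-u\Phi(n)}$.

For $u>0$, take independent $V_1,\dots,V_K$, with $V_\ell$ distributed as $e^{-S(u(\gamma_\ell-\gamma_{\ell-1}))}$. Let $\mu_u$ be the law of the vector with coordinates $w_\ell=V_1\cdots V_\ell$, and set $\mu=\int_0^\infty\mu_u\,du$. For fixed grades $R_j$, not all zero, we have $\prod_jw_{R_j}=\prod_\ell V_\ell^{n_\ell}$. By (3),

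$$\int\prod_jw_{R_j}\,d\mu=\int_0^\infty e^{-uZ}\,du=\frac1Z. \tag{4}$$

Multiplying by $Y_i$ and averaging over the independent grades gives (1).

(2 ⇒ 3) is immediate.

(3 ⇒ 1) Use gains $(0,1,1+\varepsilon)$ and $m=n+1$, where $n=2N+j$ and $j\in\{0,1\}$. Let $x_1=e_1$, and let the other documents be $a$ copies of $e_2$ and $n-a$ copies of $e_1$. Then

$$h(a):=f_1^*=\frac1{\Phi(m)+\varepsilon\Phi(a)}=\int b\,\alpha^{n-a}\beta^a\,d\nu$$

with $b,\alpha,\beta\ge0$ independent of $a$. For any reals $c_0,\dots,c_N$,

$$\sum_{a,a'}c_ac_{a'}h(a+a'+j)=\int b\,\beta^j\Big(\sum_ac_a\alpha^{N-a}\beta^a\Big)^2d\nu\ge0 .$$

If $\sum c_a=0$, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\sum c_ac_{a'}\Phi(a+a'+j)\le0$.

Take $\sum c_a\xi^a=(\xi-1)\sum p_a\xi^a$ with $p$ arbitrary. The inequality becomes $\sum p_ap_{a'}s_{a+a'+j}\ge0$, where $s_a=d_{a+1}-d_{a+2}$. This holds for all $N$ and both $j$. By Stieltjes' moment theorem, $s_a=\int_{[0,\infty)}\xi^a\sigma(d\xi)$ for a positive measure $\sigma$. Since $\sum s_a<\infty$, this measure is concentrated on $[0,1)$. Hence

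$$d_r=\lim_nd_n+\int_{[0,1)}\xi^{r-1}\frac{\sigma(d\xi)}{1-\xi},$$

which is completely monotone. ∎

**Remarks:**

**I.** Truncation destroys the representation. If a completely monotone discount has a zero entry, then $\rho$ is concentrated at $0$, so $d_2=0$. Statement 3 therefore fails for NDCG@$k$ with any $k\ge2$.

**II.** Subtracting two instances of (1) gives

$$F:=f_1^*-f_2^*=\int q\prod_{j\ge3}L_{x_j}\,d\mu,\qquad q=M_{x_1}L_{x_2}-M_{x_2}L_{x_1}. \tag{5}$$

For $K=1$ we get $q=\gamma_1w_1(x_1(1)-x_2(1))$, whose sign is constant. This recovers the known fact that independent binary labels can be ranked pointwise; see [8].

### 3.2 The Exact Case

**Theorem 3.3 (Number of terms for the optimal permutation)** *Let the discount be regular, $K\ge2$ and $m\ge K+11$. Put $k=\lfloor(m-10)/(K+1)\rfloor$. The least number $T$ of terms in a piecewise analytic ranking function that is optimal at length $m$ satisfies*

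$$\frac12\left[\binom{k+K}{K}-1\right]\ \le\ T\ \le\ \binom{m+K}{K}-1 .$$

*Thus $T=\Theta(m^K)$ for fixed $K$. The upper bound is met by a function that equals $f^*$.*

We use the Richter–Tchakaloff theorem [2]: if a positive measure is concentrated on a set $A$ and integrates $n$ given functions, then some positive measure with at most $n$ atoms, all in $A$, gives them the same integrals.

By (4), every nonconstant monomial in $w$ is $\mu$-integrable. The integrand of (1) is a polynomial of degree at most $m$ without constant term. Matching its $\binom{m+K}K-1$ possible monomials proves the upper bound.

For the lower bounds, fix $x_1$ and $x_2$. Any $T$-term function satisfies

$$G:=f_1-f_2=\sum_{t=1}^{2T}c_t\prod_{j\ge3}h_t(x_j), \tag{6}$$

where the $h_t$ are the functions $g_t(x_1,\cdot)$ and $g_t(x_2,\cdot)$. If $f$ is optimal, (2) shows that $FG>0$ wherever $F\ne0$.

**Lemma 3.4 (Nondegeneracy)** *For a regular discount, no nonzero polynomial vanishes $\mu$-almost everywhere.*

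**Proof** The Lévy measure is nonzero, so each $V_\ell$ has infinite support. A nonzero polynomial in $w$ is a nonzero polynomial in $V$, and cannot vanish on a product of infinite sets. It is therefore nonzero with positive probability under every $\mu_u$. ∎

#### 3.2.1 Argument via Shattering

We first prove a bound for arbitrary factors. A *block* is a tuple of documents.

**Proposition 3.5 (Arbitrary factors)** *Let the discount be regular, $K\ge2$, $N\ge4$ and $m\ge2N+2$. No $T$-term ranking function with $2T<N-3$ is optimal at length $m$.*

**Proof** Take $x_1=e_1$ and $x_2=(1-p)e_0+pe_2$, and put $y=1-w_2$. Then

$$q=\kappa w_1(y-c),\qquad \kappa=p(\gamma_2-\gamma_1),\qquad c=1-(1-p)\gamma_1/\kappa .$$

As $p$ ranges over $(\gamma_1/\gamma_2,1)$, $c$ ranges over $(0,1)$. Let $\eta$ be the image of the measure $w_1\mu$ under $y$. It is finite by (4), and has infinite support by Lemma 3.4.

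The document $(1-\tau)e_0+\tau e_2$ has $L=1-\tau y$. We describe a block of $N$ such documents by its polynomial $\prod_j(1-\tau_jy)$. Append two blocks $\Pi',\Pi''$ to $x_1,x_2$, and pad the list with copies of $e_0$. Then

$$F=\kappa\int(y-c)\,\Pi'\,\Pi''\,d\eta .$$

Let $\Pi_0$ be the block with $\tau_j=(2j-1)/(2N)$. Choose $p$ so that $\int(y-c)\Pi_0^2\,d\eta=0$. Since the $\tau_j$ are distinct, the map from parameters to polynomials is a local diffeomorphism onto the polynomials of degree at most $N$ with constant term $1$.

Define

$$E=\Big\{u\in\mathbb R[y]:\ \deg u\le N,\ \ u(0)=0,\ \ \int(y-c)\Pi_0u\,d\eta=0\Big\}.$$

For small $u,u'\in E$,

$$F(\Pi_0+u,\Pi_0+u')=\kappa\int(y-c)\,uu'\,d\eta. \tag{7}$$

The space $\{u\in E:(y-c)u\in E\}$ has dimension at least $N-3$. Choose $u_1,\dots,u_{N-3}$ in it, orthonormal for the measure $(y-c)^2\eta$. For $\sigma\in\{\pm1\}^{N-3}$ and small $\delta>0$, the blocks

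$$\Pi_i'=\Pi_0+\delta u_i,\qquad \Pi''_\sigma=\Pi_0+\delta(y-c)\sum_j\sigma_ju_j$$

satisfy

$$F(\Pi'_i,\Pi''_\sigma)=\kappa\delta^2\sigma_i. \tag{8}$$

By (6), the matrix $G(\Pi'_i,\Pi''_\sigma)$ has rank at most $2T<N-3$. Its rows therefore satisfy a nontrivial relation with coefficients $a_i$. Choose $\sigma$ with $a_i\sigma_i=|a_i|$. Then $\sigma_iG(\Pi'_i,\Pi''_\sigma)\le0$ for some $i$. By (2) and (8), the regret on that list is at least $\kappa\delta^2\min_{r<m}(d_r-d_{r+1})>0$. ∎

#### 3.2.2 Argument via Colliding Documents

A list has only $mK$ real parameters, and the argument above finds at most one dimension per parameter. To reach $m^K$, we examine lists in which $k$ documents coincide at a point $z$.

Split $a$ of these documents along a direction $v$, using the $a$-th roots of unity $\zeta^i$. Their contribution to (5) is

$$\prod_{i=0}^{a-1}L_{z-\zeta^i\tau v}=L_z^a-\tau^aL_v^a. \tag{9}$$

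As $a$ and $v$ vary, these perturbations of $L_z^k$ span a space of dimension $\binom{k+K}K-1$. The split documents are complex, but analyticity carries the real sign constraint over to them.

The difficulty is that $G$ may vanish to higher order at a collision than nearby, which would hide the perturbations. We show that vanishing to order $K$ already forces $\Omega(m^K)$ terms. Below that order, one of $K-1$ successive collisions must leave the order unchanged. The full proof is in Appendix B.

### 3.3 The Approximate Case

**Theorem 3.6 (Number of terms for regret $\varepsilon$)** *Fix the standard discount and gains with $K\ge2$. Let $T(\varepsilon)$ be the least number of terms in a single ranking function with regret at most $\varepsilon$ on every list of every length. There are constants $c_1,c_2>0$, depending only on the gains, such that for small $\varepsilon$*

$$c_1\log(1/\varepsilon)\ \le\ T(\varepsilon)\ \le\ c_2\log^{2K}(1/\varepsilon).$$

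*The lower bound allows arbitrary factors. The upper bound is met by (1) with $\mu$ replaced by a finitely supported positive measure.*

The proof is in Appendix C. A quadrature rule handles lists with few relevant documents. One further atom, which ranks by expected gain, takes over when there are many. The resulting factors $g_t(x_i,x_j)$ depend only on $x_j$, so prefix and suffix products give all $m$ scores in $O(TKm)$ operations.

## A Prior Work

Mai and Scherer [9] showed that an exchangeable Marshall–Olkin law is conditionally i.i.d. exactly when its parameter sequence is completely monotone, with a subordinator as the latent variable. The identity $\int\prod_jw_{R_j}\,d\mu_u=e^{-uZ}$ is their survival formula in other notation. Theorem 3.2 applies it to the ideal discounted gain, and proves a converse for ranking scores in which the factors may be pairwise and depend on $m$. The converse uses the classical method of positive definite functions on semigroups [3].

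Wagstaff et al. [14] prove that sum-pooling needs width at least $m$ in the worst case. Zweig and Bruna [15] prove exponential width bounds for analytic networks on high-dimensional sets. Both allow a nonlinear map after pooling, which Definition 2.1 does not, and both concern function values. Like [15], our bound reflects the large number of generators of the ring of multisymmetric polynomials [12].

Bounding rank through shattering is standard [1]. Step 3 below is a real version of the rank bound of D'Angelo and Lebl [6] for multiples of a power of a bilinear form, which extends a lemma of Huang [7]. At a simple zero, these methods give bounds linear in the number of variables. Step 4 is what takes us from $m$ to $m^K$. The dyadic treatment of exponentials in Appendix C is in the spirit of [4].

## B Proof of the Lower Bound in Theorem 3.3

Let $f$ be piecewise analytic with $T$ terms and optimal at length $m$. Put $N=k+4$, so that $2+2N+(K-1)k\le m$.

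**Step 1: a tie at which $G$ is analytic.** Consider lists made of $x_1,x_2$, two blocks $B=(B',B'')$ of $N$ documents each, and $m-2-2N$ copies of a document $z$. To *slide* a document is to move it along $e_2-e_0$. Let $\tau',\tau''\in\mathbb R^N$ be the sliding parameters of the two blocks. We require:

- **(a)** $F=0$.
- **(b)** All $2N$ sliding derivatives of $F$ are nonzero.
- **(c)** The mixed Hessian $\partial_{\tau'}\partial_{\tau''}F$ has rank at least $N-3$ on $\ker\nabla_{\tau'}F\times\ker\nabla_{\tau''}F$.

These hold for the list of Proposition 3.5 with both blocks equal to $\Pi_0$ and $z=e_0$. Condition (a) holds by the choice of $p$. For (b),

$$\partial_{\tau_j}F=-\kappa\int(y-c)\frac{y}{1-\tau_jy}\,\Pi_0^2\,d\eta<0,$$

because the integral is a positive multiple of the covariance of two strictly increasing functions of $y$. For (c), both kernels correspond to $E$, and (7) and (8) give the rank.

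Conditions (b) and (c) together are open. Move all documents slightly into the interior of $\Delta$, and restore (a) by sliding one document of $B$. Near the resulting point, (a) defines a smooth hypersurface in the variables $(x_1,x_2,z,B)$.

By (b), we can solve $F=0$ for the slide of any one document of $B$. Hence the projections of this hypersurface to the pairs $(x_i,z)$ and $(x_i,B_j)$, for $i=1,2$, are submersions. Preimages of dense open sets under submersions are dense and open. We can therefore choose a point satisfying (a)–(c) at which every $g_t$ is analytic near all these pairs. Fix its $x_1,x_2,z$.

**Step 2: orders of vanishing.** Among the copies of $z$, select disjoint blocks $A_1,\dots,A_{K-1}$ of size $k$, and let them vary. Write $\mathbf z=(z,\dots,z)$ for their initial value. Let $U$ be a neighborhood of the chosen point, in the variables $(A_1,\dots,A_{K-1},B)$, on which (b) and (c) hold and all factors in (6) are analytic. Put $\Sigma=U\cap\{F=0\}$.

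Let $\partial$ be the sliding derivative of the first document of $B$. For $P\in\Sigma$, let $s(P)$ be the least $s\ge0$ with $\partial^sG(P)\ne0$. Along this slide $F$ changes sign at $P$, and $FG>0$ on both sides. Hence $1\le s(P)<\infty$.

For $0\le j\le K-1$, let $U_j\subset U$ be the slice $A_{j+1}=\dots=A_{K-1}=\mathbf z$, and put $s_j=\min_{\Sigma\cap U_j}s$. Then

$$s_0\ge s_1\ge\dots\ge s_{K-1}\ge1 .$$

Suppose $P\in\Sigma\cap U_j$ attains $s_j$. Use $F$ as a coordinate in place of the first slide, and expand $G$ in powers of it. This gives

$$G=F^{s_j}H\ \text{ on $U_j$ near $P$, with $H$ analytic and }H(P)\ne0. \tag{10}$$

**Step 3: the case $s_0\ge K$.** Take $P\in\Sigma\cap U_0$ attaining $s=s_0$, and measure slides from $P$. By (b), the sets $\{\tau':F(\tau',0)=0\}$ and $\{\tau'':F(0,\tau'')=0\}$ are smooth hypersurfaces. By (c), they contain submanifolds with coordinates $\alpha,\beta\in\mathbb R^{N-3}$ in which the mixed Hessian at the origin is the identity.

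Since $F(\alpha,0)=F(0,\beta)=0$, Taylor's theorem gives $F(\lambda\alpha,\lambda\beta)=\lambda^2\langle\alpha,\beta\rangle+O(\lambda^3)$. By (10),

$$\lambda^{-2s}G(\lambda\alpha,\lambda\beta)\longrightarrow H(P)\langle\alpha,\beta\rangle^s\qquad(\lambda\to0).$$

By (6), every finite matrix of values of the left side has rank at most $2T$, and this passes to the limit. The rank of the kernel $\langle\alpha,\beta\rangle^s$ is the number of monomials of degree $s$ in $N-3=k+1$ variables. Hence $2T\ge\binom{k+s}{k}\ge\binom{k+K}{K}$.

**Step 4: the case $s_0<K$.** Now the $K$ numbers $s_j$ lie in $\{1,\dots,K-1\}$, so $s_{j-1}=s_j=s$ for some $j$. Take $P\in\Sigma\cap U_{j-1}$ attaining $s$. It also attains the minimum on $U_j$, so (10) holds on $U_j$.

Let $A=A_j$, whose value at $P$ is $\mathbf z$. Freeze everything except $A$ and $B$ at its value in $P$. Applying $\partial^{s-1}$ to (6) and (10) gives

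$$\sum_{t=1}^{2T}\phi_t(A)\psi_t(B)=F(A,B)\,\widetilde H(A,B). \tag{11}$$

All these functions are analytic, and $\widetilde H(P)=s!\,(\partial F(P))^{s-1}H(P)\ne0$. The identity extends to a complex neighborhood of $P$.

Let $\mathcal P$ be the space of real polynomials in $w$ of degree at most $k$. For a block $C$, write $\Pi_C=\prod_{x\in C}L_x$. Let $\omega$ be the product of $L_x$ over the frozen documents other than $x_1,x_2$. For $p\in\mathcal P$, define

$$F_p(B)=\int q\,\omega\,p\,\Pi_B\,d\mu .$$

Then $F(A,B)=F_{\Pi_A}(B)$. Put $F_*=F_{L_z^k}$, and let $\Sigma_*$ be its zero set in a small neighborhood of the $B$-component of $P$.

*Claim 1. On $\Sigma_*$, every $F_p$ is a linear combination of the $2T$ functions $\psi_t/\widetilde H(\mathbf z,\cdot)$.*

Take $1\le a\le k$, a primitive $a$-th root of unity $\zeta$, and $v\in\mathbb R^{K+1}$ with coordinate sum zero. Let $A(\tau)$ consist of the points $z-\zeta^i\tau v$ for $0\le i<a$, together with $k-a$ copies of $z$. Put $p=L_z^{k-a}L_v^a$.

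By (9), $F(A(\tau),B)=-\tau^aF_p(B)$ for $B\in\Sigma_*$. Comparing coefficients of $\tau^a$ in (11) yields

$$\sum_t\big([\tau^a]\,\phi_t(A(\tau))\big)\,\psi_t(B)=-F_p(B)\,\widetilde H(\mathbf z,B).$$

Taking real parts proves the claim for this $p$. It is trivial for $p=L_z^k$. Finally, $L_z$ and the $L_v$ span the polynomials of degree at most one. By polarization, the products $L_z^{k-a}L_v^a$ with $0\le a\le k$ span $\mathcal P$.

*Claim 2. If $F_p$ vanishes on $\Sigma_*$, then $p$ is a scalar multiple of $L_z^k$.*

Use affine coordinates on each copy of $\Delta$. Both $F_p$ and $F_*$ have degree at most one in each document of $B$.

The polynomial $F_*$ is irreducible over $\mathbb R$. Indeed, in any factorization, a factor vanishing at $P$ must involve every document, by (b). The other factor is then constant.

Make the first slide $\tau$ one of the coordinates. Write $F_*=\alpha\tau+\beta$ and $F_p=\alpha'\tau+\beta'$, with coefficients that are polynomials in the remaining coordinates. Vanishing on $\Sigma_*$ gives $\alpha\beta'=\alpha'\beta$ on an open set, hence identically. Thus $\alpha F_p=\alpha'F_*$. Since $\alpha\ne0$ does not involve $\tau$, the irreducible $F_*$ divides $F_p$. Comparing degrees in each document gives $F_p=\lambda F_*$ for a constant $\lambda$.

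Put $\tilde p=p-\lambda L_z^k$, so that $F_{\tilde p}$ is the zero polynomial. Placing the documents of $B$ at vertices makes $\Pi_B$ any monomial of degree at most $2N$. Since $\deg(q\tilde p)\le k+2\le2N$, linearity gives

$$\int\omega\,q^2\tilde p^{\,2}\,d\mu=0 .$$

Here $\omega$ is a nonzero polynomial that is nonnegative on $[0,1]^K$, and $q\ne0$ by (b). Lemma 3.4 gives $\tilde p=0$.

By Claim 2, the restrictions $F_p|_{\Sigma_*}$ span a space of dimension $\binom{k+K}K-1$. By Claim 1, this dimension is at most $2T$. ∎

## C Proof of Theorem 3.6

All constants in this appendix depend only on the gains, and $C$ may change from line to line.

**Lower bound.** We show that $\delta=C^{-N}$ is admissible in Proposition 3.5.

For the standard discount, the Lévy measure is absolutely continuous and has total mass $\sum_rd_r=\infty$. A subordinator with such a Lévy measure has a density at every positive time [13, Theorem 27.7]. So $\eta$ has a density, which is bounded below on some fixed set $J\subset[0,1]$ of positive measure.

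Consequently $\int_J(y-c)^2u_i^2\,dy\le C$. Discard the points within $|J|/8$ of $c$ and apply Markov's inequality. This shows that $|u_i|\le C$ on a set of measure at least $|J|/2$.

The Remez inequality [5] implies that a polynomial of degree at most $N$, bounded by $1$ on a subset of $[0,1]$ of measure $a$, is bounded by $(4/a)^N$ on $[0,1]$. Expanding in shifted Chebyshev polynomials then bounds the sum of the absolute coefficients of $u_i$ by $C^N$. The same holds for $(y-c)\sum_j\sigma_ju_j$.

The reversed polynomial $\xi^N\Pi_0(1/\xi)=\prod_j(\xi-\tau_j)$ alternates in sign at the points $\xi=i/N$, $0\le i\le N$. Its modulus there is at least

$$\frac{i!\,(N-i)!}{(2N)^N}\ge(4e)^{-N}.$$

With $\delta=C^{-N}$ and $C$ large, the reversed polynomials of $\Pi'_i$ and $\Pi''_\sigma$ are still monic and still alternate. They therefore have $N$ roots in $(0,1)$, and describe valid blocks.

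Take $N=2T+4$ and $m=2N+2$. The constant $\kappa$ is bounded below, and $\min_{r<m}(d_r-d_{r+1})\ge1/(Cm^2)$. The proof of Proposition 3.5 now gives a list with regret at least $e^{-CT}$, which is the lower bound.

**Upper bound.** Write $X\simeq X'$ for $X=(1+O(\varepsilon))X'$. Put $\bar y_i=\mathbb EY_i$. We use $\Phi(n)\ge n/\log_2(1+n)\ge\sqrt n/C$.

*Step 1: for every list there is $\Lambda>0$ such that $f_i^*+\varepsilon^3\bar y_i\simeq\Lambda f_i^*$ for all $i$.*

Let $\lambda=\mathbb En_1$ be the expected number of documents with nonzero grade. Let $Z_{i\ell}$ be the value of $Z$ after replacing $Y_i$ by $\gamma_\ell$. By independence,

$$f_i^*=\sum_{\ell\ge1}x_i(\ell)\gamma_\ell\,\mathbb E[1/Z_{i\ell}].$$

Suppose $\lambda\le\varepsilon^{-2}$. Jensen's inequality gives $f_i^*\ge\bar y_i/(\gamma_K(1+\lambda))$. Hence $\varepsilon^3\bar y_i=O(\varepsilon)f_i^*$, and $\Lambda=1$ works.

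Suppose $\lambda>\varepsilon^{-2}$, and put $W=Z+\gamma_K$. Then $\max(\gamma_1,W-2\gamma_K)\le Z_{i\ell}\le W$. On the event $n_1\ge\lambda/2$, we have $W\ge1/(C\varepsilon)$, so $1/Z_{i\ell}\simeq1/W$.

By Chernoff's bound, the complementary event contributes at most $e^{-\lambda/8}/\gamma_1$ to either expectation. This is $O(\varepsilon)\mathbb E[1/W]$, because $\mathbb E[1/W]\ge1/(\gamma_K(1+\lambda))$. Hence $f_i^*\simeq\bar y_i\,\mathbb E[1/W]$, and $\Lambda=1+\varepsilon^3/\mathbb E[1/W]$ works.

*Step 2: for $\delta=\varepsilon^4$, some positive measure $\hat\mu$ with $O(\log^{2K}(1/\delta))$ atoms matches the $\mu$-integral of every nonconstant monomial to within $O(\delta)$.*

Let $n_0=\lceil\delta^{-2}\rceil$. The measure $\mu$ is concentrated on $w_1\ge\dots\ge w_K$. By (4),

$$\mu\{w_1>e^{-1/n_0}\}\le e\int w_1^{n_0}\,d\mu=\frac e{\gamma_1\Phi(n_0)}=O(\delta).$$

Discard this set. Each coordinate $s=-\ln w_\ell$ now lies in $[1/n_0,\infty]$. Partition this range into $O(\log(1/\delta))$ dyadic intervals $[a,2a)$ and a tail on which $e^{-s}\le\delta$.

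Let $D=\lceil\log_2(1/\delta)\rceil$. Let $\mathcal V$ be the space of functions that are polynomials in $s$ of degree below $D$ on each interval and constant on the tail. Its dimension is $O(\log^2(1/\delta))$. On $[a,2a)$,

$$e^{-ns}=\sum_{j\ge0}e^{-2na}\frac{(n(2a-s))^j}{j!}.$$

The $j$-th term lies between $0$ and $2^{-j}e^{-2na}(2na)^j/j!$, so the terms with $j\ge D$ sum to at most $\delta$. On the tail, approximate by $0$ if $n\ge1$ and by $1$ if $n=0$. Thus every power $w_\ell^n$ is within $\delta$ of a $[0,1]$-valued member of $\mathcal V$.

A nonconstant monomial has some factor $w_\ell$. It is therefore within $K\delta w_\ell$ of a function $w_\ell\phi$ with $\phi\in\mathcal V^{\otimes K}$. These functions are integrable, and span a space of dimension at most $K(\dim\mathcal V)^K$ that contains each $w_\ell$.

Apply the Richter–Tchakaloff theorem to this space and the restricted measure, and call the result $\hat\mu$. The error on a monomial is at most $2K\delta\int w_\ell\,d\mu+O(\delta)=O(\delta)$.

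*Step 3: the ranking function.* Let $\hat f$ be (1) with $\mu$ replaced by $\hat\mu$ plus an atom of mass $\varepsilon^3$ at $w=(1,\dots,1)$. By Steps 2 and 1,

$$\hat f_i=f_i^*+O(\varepsilon^4)\bar y_i+\varepsilon^3\bar y_i\ \simeq\ \Lambda f_i^*,$$

uniformly over $i$, lists and lengths. Any permutation sorting $\hat f$ maximizes $\sum_rd_r\hat f_{\pi(r)}$. Its expected NDCG is therefore at least $1-O(\varepsilon)$ times the optimum. Rescaling $\varepsilon$ completes the proof. ∎

## D Directions for Future Work

Two gaps remain. The lower bound in Theorem 3.3 uses piecewise analyticity, together with optimality on lists in which several documents share a grade distribution. For arbitrary factors we have proved only the linear bound of Proposition 3.5. In Theorem 3.6, the exponent of the logarithm is located only between $1$ and $2K$.

It would also be useful to count terms for NDCG@$k$. By Theorem 3.2, a representation of its scores will in general need signed terms.
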